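# On the Pairwise Markov Equivalence of Chain Graphs and Acyclic Digraphs without Positivity

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Andersson, Madigan & Perlman showed that two chain graphs with the same skeleton and minimal complexes have the same global Markov model, even when arbitrary probability measures are admitted. They noted that this fails for the pairwise Markov property. We determine what holds in its place. Our main result is a graphical criterion that yields exactly the conditional independences implied, for arbitrary measures, by the pairwise property of a chain graph. It shows that the semigraphoid axioms are complete for this problem. It also decides in polynomial time whether two chain graphs have the same pairwise model, and whether the pairwise property of a chain graph implies the global one. Finally, a single Markov equivalence class of acyclic digraphs on $n$ vertices can contain $n^{(1-o(1))n}$ different pairwise models, and this rate is the largest possible.

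*Key words:* acyclic digraph, chain graph, conditional independence, intersection property, Markov equivalence, pairwise Markov property, semigraphoid

## 1. Introduction

The most direct reading of a graphical model attaches conditional independence relations to its missing edges. This is the pairwise Markov property. For a chain graph it agrees with the global Markov property whenever the measure has the intersection property, for instance when it has a positive density (Frydenberg, 1990). Structural zeros and functional relations can destroy the agreement.

Andersson *et al.* (1997, th. 3.1) removed the intersection property from Frydenberg's characterization of Markov equivalence. They then identified the chain graphs equivalent to an undirected graph (UDG), to an acyclic digraph (ADG), or to both. These results concern the global property, and their remark 3.4 warns that the equivalence theorem does not carry over to the pairwise one.

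The difficulty is already present among ADGs. Their section 3 records that the global, local and pairwise properties of an ADG coincide, but this is true only of the first two (see Lauritzen, 1996, sect. 3.2.2). For example, the pairwise property of $1\to2\to3\to4$ implies $1\perp4\mid2$ but not $1\perp4\mid3$. For the Markov equivalent ADG $1\leftarrow2\leftarrow3\leftarrow4$ the opposite holds.

We therefore ask three questions, with no restriction on the measures.

1. Which conditional independences follow from the pairwise property of a chain graph?
2. When do two chain graphs have the same pairwise model?
3. For which chain graphs does the pairwise property imply the global one?

The answers are known for UDGs. There every pairwise relation involves all the variables, and such relations are well understood (Geiger & Pearl, 1993). Question 2 is trivial for UDGs, and question 3 was settled by Matúš (1992). For ADGs and chain graphs, the consequences of the *global* property were determined by Geiger & Pearl (1990) and Studený & Bouckaert (1998). Later theorems linking pairwise and global properties assume the intersection property (Sadeghi & Lauritzen, 2014; Lauritzen & Sadeghi, 2018). We know of no earlier answer to any of the three questions for general ADGs or chain graphs.

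It is not evident that effective answers exist, because the pairwise relations of a chain graph belong to many overlapping margins. Conditional independence has no finite axiomatization (Studený, 1992), and even the joint consequences of two ADG models are undecidable (Li, 2024).

Theorem 3.1 answers question 1, and propositions 4.1 and 4.3 answer questions 2 and 3. The other results of section 4 mark the limits of the theory of Andersson *et al.* under the pairwise property. Proposition 4.2 gives the sharp rate at which their equivalence classes can split. Corollary 4.2 identifies the models common to UDGs and ADGs, which form a small part of the decomposable ones.

## 2. Definitions and notation

Throughout, $G$ is a chain graph on a set $V$ of $n$ vertices, indexing random variates $X_\alpha$. The terms chain component, anterior set, moral graph, skeleton, minimal complex and immorality are used as in Andersson *et al.* (1997).

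The *future* $\phi(\alpha)$ consists of the vertices reached from $\alpha$ by a path that respects all arrows and uses at least one. Put $N(\alpha)=V\setminus\phi(\alpha)$, which is an anterior set. It is the disjoint union of $\{\alpha\}$, the set $\mathrm{bd}(\alpha)$ of parents and neighbours of $\alpha$, and a set $I(\alpha)$ of vertices not adjacent to $\alpha$. We have

$$\alpha\notin\phi(\alpha),\qquad \beta\in\phi(\alpha)\ \Rightarrow\ \phi(\beta)\subseteq\phi(\alpha), \tag{2.1}$$

$$\beta\notin\phi(\alpha),\ \ \gamma\in\phi(\alpha)\setminus\phi(\beta)\ \Rightarrow\ \beta\text{ and }\gamma\text{ are not adjacent}. \tag{2.2}$$

For (2.2), note that $\beta\to\gamma$ would put $\gamma$ in $\phi(\beta)$, and any other edge would put $\beta$ in $\phi(\alpha)$.

A set $M$ is *closed* if $\phi(\gamma)\subseteq M$ for all $\gamma\in M$. A vertex $\gamma$ of a closed set $M$ is its *first vertex* if $\phi(\gamma)=M\setminus\{\gamma\}$. There is at most one. We say that $M$ *reduces to* $M'$ if $M'$ results from deleting the current first vertex zero or more times. Two facts are immediate.

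(F1) If $M'\subsetneq M$ are closed, the first vertex of $M$ cannot lie in $M'$.

(F2) If a closed set $M$ has no first vertex, then for each $v\in M$ the set $N(v)$ contains another vertex of $M$.

Writing unions by juxtaposition, the *semigraphoid axioms*, valid for every measure, are:

(CI1) $A\perp B\mid C$ implies $B\perp A\mid C$;

(CI2) $A\perp BD\mid C$ implies $A\perp B\mid C$;

(CI3) $A\perp BD\mid C$ implies $A\perp B\mid CD$;

(CI4) $A\perp B\mid C$ and $A\perp D\mid BC$ imply $A\perp BD\mid C$.

**Lemma 2.1**
*Let $Z\subseteq U$. If $z\perp U\setminus\{z\}\mid C$ for every $z\in Z$, then CI1–CI4 give $Z\perp U\setminus Z\mid C$.*

*Proof.* Take $z\in Z$ and put $Z'=Z\setminus\{z\}$. Induction and CI2 give $Z'\perp U\setminus Z\mid C$, while CI3 gives $z\perp U\setminus Z\mid Z'C$. Now apply CI4. ∎

## 3. The consequences of the pairwise Markov property

**Definition 3.1**
A measure is *pairwise $G$-Markovian* if, for all $\alpha\in V$ and $\beta\in I(\alpha)$, it satisfies

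$$\langle\alpha,\beta\rangle:\qquad \alpha\perp\beta\mid N(\alpha)\setminus\{\alpha,\beta\}.$$

It is *local $G$-Markovian* if $\alpha\perp I(\alpha)\mid\mathrm{bd}(\alpha)$ for all $\alpha$. It is *global $G$-Markovian* if $A\perp B\mid C$ whenever $C$ separates $A$ and $B$ in the moral graph of the smallest anterior set containing all three.

These are Frydenberg's definitions. The *pairwise model* of $G$ consists of all pairwise $G$-Markovian measures on all product spaces indexed by $V$. The *global model* is defined likewise.

**Definition 3.2**
A *root* of $S\subseteq V$ is an ordered pair $(\alpha,\beta)$ of distinct non-adjacent vertices such that $S\setminus\phi(\alpha)=\{\alpha,\beta\}$.

If $(\alpha,\beta)$ is a root, the only other possible root is $(\beta,\alpha)$. Indeed, the future of a vertex $\gamma\in S\cap\phi(\alpha)$ omits the three vertices $\alpha,\beta,\gamma$, so no root begins with $\gamma$. A second root therefore begins with $\beta$, and by symmetry it ends with $\alpha$.

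Let $P_S$ be the measure under which the variates in $S$ all equal one fair bit and the others are constant. Such measures are a classical source of counter-examples (Geiger & Pearl, 1993; Andersson *et al.*, 1997, remark 3.4).

**Lemma 3.1**
*$P_S$ is pairwise $G$-Markovian if and only if $S$ has no root.*

*Proof.* The relation $\langle\alpha,\beta\rangle$ fails under $P_S$ exactly when $\alpha,\beta\in S$ and the conditioning set misses $S$. ∎

Now fix disjoint sets $A,B,C$ with $A,B$ non-empty, and put

$$S=V\setminus C,\qquad Q=A\cup B\cup C.$$

By lemma 3.1, the pairwise property can imply $A\perp B\mid C$ only if $S$ has a root $(\alpha,\beta)$. The next algorithm starts from $\langle\alpha,\beta\rangle$ and enlarges its margin one vertex at a time. It keeps track of a set $K_i$, the *knot*, of variates that may have become dependent.

### The sweep from a root $(\alpha,\beta)$

Put $M_0=\phi(\alpha)$, $K_0=\emptyset$ and $M^*=\phi(\alpha)\cap\phi(\beta)$. Write $S_i=S\setminus M_i$, so that $S_0=\{\alpha,\beta\}$. For $i=1,2,\ldots$, as long as $M_{i-1}$ meets $Q$, do the following.

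1. Select a vertex $\gamma_i$ and a set $J_i$.
   - *Regular step.* If $M_{i-1}$ has a first vertex, call it $\gamma_i$. Let $J_i$ be the set of vertices of $S_{i-1}$ adjacent to it.
   - *Lateral step.* If there is no first vertex, but $M_{i-1}$ consists of $M^*$ and one further vertex, and $\phi(\beta)$ reduces to $M^*$, call that vertex $\gamma_i$. Let $J_i=S_{i-1}\setminus\{\beta\}$.
   - Otherwise stop: the sweep is *blocked*.
2. Put $M_i=M_{i-1}\setminus\{\gamma_i\}$ and $K_i'=K_{i-1}\cup J_i\cup(S\cap\{\gamma_i\})$.
3. Put $K_i=\emptyset$ if $|K_i'|\le1$, or if $K_i'$ is a non-adjacent pair $\{v,w\}$ with $\phi(v)=M_i$. Otherwise put $K_i=K_i'$.

The sweep *succeeds* if it is not blocked and its final knot misses $A$ or misses $B$. We say that $G$ *certifies* $A\perp B\mid C$ if the sweep succeeds from some root of $S$.

**Theorem 3.1**
*For a chain graph $G$ and disjoint sets $A,B,C$ with $A,B$ non-empty, these conditions are equivalent:*

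(1) *Every pairwise $G$-Markovian measure satisfies $A\perp B\mid C$.*

(2) *Every pairwise $G$-Markovian measure on a finite product space satisfies $A\perp B\mid C$.*

(3) *$A\perp B\mid C$ can be derived from the pairwise relations of $G$ by CI1–CI4.*

(4) *$G$ certifies $A\perp B\mid C$.*

*Proof.* This is given in the Appendix. ∎

*Example 3.1.* Let $G$ be $1\to2\to3\to4$. For $1\perp4\mid2$, the set $S=\{1,3,4\}$ has the root $(3,1)$. One regular step gives $K_1=\{3,4\}$, and the sweep succeeds. For $1\perp4\mid3$, the set $S=\{1,2,4\}$ has no root.

*Example 3.2.* Consider the ADG with arrows $\alpha\to\gamma_1\to\gamma_2$, $\gamma_1\to\gamma_3$ and $\beta\to\eta\to\gamma_3$. Take $A=\{\alpha\}$, $B=\{\beta,\gamma_2\}$ and $C=\{\gamma_1,\gamma_3,\eta\}$. From the root $(\alpha,\beta)$, a regular step removes $\gamma_1$. A lateral step then removes $\gamma_2$ and creates the knot $\{\alpha,\gamma_2\}$. Removal of $\gamma_3$ leaves $M_3=\phi(\gamma_2)$, so the knot is emptied and the sweep succeeds. Thus the lateral step and the rule for pairs are both needed, even for ADGs.

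*Remark 3.1.* The futures can be computed in $O(n^3)$ operations. After that, condition (4) can be tested in $O(n^2)$ operations. There are at most two sweeps of at most $n$ steps each, and the first vertex of a closed set $M$ is recognized by $|\phi(\gamma)|=|M|-1$.

*Remark 3.2.* The proof uses only (2.1) and (2.2). These also hold when $\phi(\alpha)$ is the union of the blocks that follow $\alpha$ in an ordered partition of $V$. The theorem therefore covers the pairwise property relative to a dependence chain (Lauritzen & Wermuth, 1989).

## 4. The pairwise Markov equivalences of a chain graph

Call two chain graphs on $V$ *pairwise equivalent* if they have the same pairwise model. By lemma 3.1, the same sets then have roots in both graphs. In particular, the graphs have the same skeleton.

**Proposition 4.1**
*Two chain graphs are pairwise equivalent if and only if each certifies every pairwise relation of the other. This can be decided in $O(n^4)$ operations.*

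*Proof.* Each graph has fewer than $n^2$ pairwise relations. Apply theorem 3.1 and remark 3.1. ∎

The skeleton and the minimal complexes are very far from sufficient.

**Proposition 4.2**
*The largest number of different pairwise models among ADGs on $n$ vertices that share one global model is $n^{(1-o(1))n}$.*

*Proof.* Such ADGs share a skeleton, so there are at most $n!$ of them.

For the lower bound, take an isolated vertex $\mu$ and a clique consisting of marked vertices $\kappa_1,\ldots,\kappa_p$ and $n-2p-1$ unmarked vertices. Give each $\kappa_j$ a child $\lambda_j$ that is adjacent to nothing else. Let $g$ map the unmarked vertices to $\{0,\ldots,p\}$. Orient the clique by a total order in which $\kappa_1,\ldots,\kappa_p$ occur in this order and each unmarked $v$ follows exactly $g(v)$ of them. The resulting ADGs have one skeleton and no immoralities, hence one global model.

For unmarked $v$, the set $\{v,\lambda_j,\mu\}$ has a root exactly when $\lambda_j\in\phi(v)$, that is, when $j>g(v)$. So the pairwise model determines $g$, and we obtain $(p+1)^{n-2p-1}$ models. Take $p=\lfloor n/\log n\rfloor$. ∎

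We turn to question 3. The global property may list exponentially many relations, but $n$ of them and a condition on the lines suffice.

**Proposition 4.3**
*The pairwise and global models of a chain graph $G$ coincide if and only if*

(a) *for each line $\alpha-\beta$, every other vertex of $N(\alpha)$ is adjacent to $\alpha$ or to $\beta$, and*

(b) *$G$ certifies $\alpha\perp I(\alpha)\mid\mathrm{bd}(\alpha)$ whenever $|I(\alpha)|\ge2$.*

*These conditions can be checked in $O(n^3)$ operations.*

*Proof.* By theorem 3.1, (b) says that the pairwise property implies the local one. It is therefore necessary.

Suppose that (a) fails for $\alpha-\beta$ and a vertex $\gamma$, and put $U=\{\alpha,\beta,\gamma\}$. The futures of $\alpha$ and $\beta$ miss $U$, and the future of $\gamma$ contains both or neither of $\alpha,\beta$. Hence $U$ has no root, and $P_U$ is pairwise Markovian. Moralizing $G_{N(\alpha)}$ adds no edge at $\alpha$ or $\beta$. The global property thus requires $\{\alpha,\beta\}\perp\gamma\mid N(\alpha)\setminus U$, which $P_U$ violates.

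For sufficiency, we show that under (a) the local property implies the global one. By CI2 it is enough to prove $A\perp B\mid C$ when $A,B,C$ partition an anterior set $T$ and no edge of the moral graph $(G_T)^m$ joins $A$ to $B$. We use induction on $|T|$ and may take $A,B$ non-empty. Let $\tau$ be a terminal chain component of $G_T$. Then $T\subseteq N(z)$ for every $z\in\tau$.

Suppose first that $\tau=\{z\}$. The set $\{z\}\cup\mathrm{bd}(z)$ is complete in $(G_T)^m$, so we may assume that it misses $B$. The local property gives $B\perp z\mid T\setminus(B\cup\{z\})$. Induction gives $B\perp A\setminus\{z\}\mid C\setminus\{z\}$. The claim follows by CI4, together with CI3 if $z\in C$.

Suppose next that $|\tau|\ge2$. By (a), all of $T\setminus\tau$ consists of parents of $\tau$, so it is complete in $(G_T)^m$. We may thus assume $B\subseteq\tau$. By (a) again, $B$ contains no line, since a vertex of $A$ would be adjacent to neither end. The local property now gives $z\perp(A\cup B)\setminus\{z\}\mid C$ for each $z\in B$, and lemma 2.1 applies.

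The operation count follows from remark 3.1. ∎

*Remark 4.1.* In a UDG only non-adjacent pairs have roots. Condition (b) then says that $|I(\alpha)|\le1$ for all $\alpha$, which implies (a). This recovers the condition of Matúš (1992).

In an ADG with a directed path through all vertices, every step is regular and a non-empty knot is never emptied. The conditions then say that, for each $\alpha$, no two vertices of $I(\alpha)$ are adjacent or have a common child preceding $\alpha$.

**Corollary 4.1**
*The pairwise model of $G$ equals the global model of a chain graph $H$ if and only if $G$ satisfies (a) and (b) and has the same skeleton and minimal complexes as $H$.*

*Proof.* If the models are equal, restrict attention to measures with the intersection property. By Frydenberg (1990, ths 3.3 and 5.6), $G$ and $H$ have the same skeleton and minimal complexes. Whenever they do, their global models agree by Andersson *et al.* (1997, th. 3.1). Both directions now follow from proposition 4.3. ∎

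Adding (a) and (b) to the conditions in props 4.1–4.3 of Andersson *et al.* therefore characterizes the pairwise models that are global models of a UDG, an ADG or a decomposable UDG.

*Example 4.1.* Add an isolated vertex 4 to each of $1\to2\to3$ and $1\leftarrow2\leftarrow3$. Both ADGs satisfy (a) and (b), so they are pairwise equivalent. The set $\{1,3,4\}$ has a root in both. It has none if the path is replaced by $1\leftarrow2\to3$ or by $1-2-3$, while $1\to2\leftarrow3$ does not imply $1\perp3\mid2$.

Consequently, a pairwise equivalence class need not have a largest chain graph, in contrast with coroll. A.1 of Andersson *et al.* Nor need its ADGs be connected by reversals of single arrows, in contrast with Chickering (1995).

We finish with the case in which the UDG is also read through its pairwise property.

**Proposition 4.4**
*A chain graph is pairwise equivalent to some UDG if and only if every vertex $\alpha$ has $\phi(\alpha)=\emptyset$ or $I(\alpha)=\emptyset$.*

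*Proof.* If $\beta\in I(\alpha)$ and $\gamma\in\phi(\alpha)$, then $\{\alpha,\beta,\gamma\}$ has a root, which no triple in a UDG has. Conversely, every non-adjacent pair carries at least one pairwise relation. Under the stated condition, each of these relations conditions on all the other vertices. They are then exactly the pairwise relations of the skeleton. ∎

A UDG is *split* if its vertices can be divided into a clique and a set without edges. Split graphs are decomposable.

**Corollary 4.2**
*A UDG is pairwise equivalent to some ADG if and only if it has no edges, or is split and has a vertex adjacent to all others.*

*Proof.* Let an ADG satisfy the condition of proposition 4.4. Of any two vertices with children, one lies outside the future of the other, so they are adjacent. These vertices thus form a clique, and the childless vertices span no edge. If the clique is non-empty, its last vertex $\alpha$ is a parent of every vertex in $\phi(\alpha)$ and has $I(\alpha)=\emptyset$. Hence $\alpha$ is adjacent to all other vertices.

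Conversely, a vertex adjacent to all others may be taken to lie in the clique. Order the clique with this vertex last, and direct all remaining edges out of the clique. The resulting ADG satisfies the condition of proposition 4.4. The case without edges is trivial. ∎

For example, the decomposable path $1-2-3-4$ is pairwise equivalent to no ADG, so coroll. 4.1 of Andersson *et al.* does not extend. We leave open an explicit description of the general chain graphs that are pairwise equivalent to some ADG. Proposition 4.1 decides that question only by a search over ADGs.

## Appendix. Proof of theorem 3.1

Consider the sweep from a root $(\alpha,\beta)$. Put $C_i=C\setminus M_i$ and $E=\phi(\alpha)\setminus\phi(\beta)$. Each $M_i$ is closed. By (F1), the sweep removes all of $E$ before it removes any vertex of $M^*$. A lateral step removes the last vertex of $E$, so there is at most one such step. By (2.2), no vertex of $E$ is adjacent to $\beta$. Hence

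$$\beta\notin K_i\quad\text{whenever }\gamma_i\in E. \tag{A.1}$$

We first show that a successful sweep yields a derivation.

**Lemma A.1**
*For each step $i$ and each $z\in S_{i-1}\setminus J_i$, the pairwise relations and CI1–CI4 give*

$$z\perp\gamma_i\mid (S_{i-1}\setminus\{z\})\cup C_{i-1}.$$

*Proof.* For a regular step this is $\langle\gamma_i,z\rangle$.

For a lateral step, $z=\beta$ and $\gamma=\gamma_i\in E$. Write $[M]$ for the relation $\gamma\perp\beta\mid V\setminus(M\cup\{\beta,\gamma\})$. We need $[M^*]$, and $[\phi(\beta)]$ is the pairwise relation $\langle\beta,\gamma\rangle$.

Suppose that $[M]$ holds for a set $M\ne M^*$ met in reducing $\phi(\beta)$ to $M^*$, and let $\eta$ be its first vertex. Then $\eta\notin\phi(\alpha)$ and $\gamma\notin\phi(\eta)$, so $\gamma\in I(\eta)$ by (2.2). The relation $\langle\eta,\gamma\rangle$ reads $\gamma\perp\eta\mid V\setminus(M\cup\{\gamma\})$. Together with $[M]$, it gives $[M\setminus\{\eta\}]$ by CI4 and CI3. Induction completes the proof. ∎

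**Lemma A.2**
*For each $i\ge0$ and each $z\in S_i\setminus K_i$, the pairwise relations and CI1–CI4 give $z\perp S_i\setminus\{z\}\mid C_i$.*

*Proof.* For $i=0$ this is $\langle\alpha,\beta\rangle$. For $i\ge1$ put

$$Z=S_i\setminus K_i'=S_{i-1}\setminus(K_{i-1}\cup J_i).$$

If $z\in Z$, then induction, lemma A.1 and CI4 give

$$z\perp(S_{i-1}\setminus\{z\})\cup\{\gamma_i\}\mid C_{i-1}.$$

This is the assertion for $z$ when $\gamma_i\in S$, and implies it by CI3 when $\gamma_i\in C$.

It remains to treat the vertices of $K_i'$ when $K_i=\emptyset$. Lemma 2.1 gives $Z\perp K_i'\mid C_i$, which suffices if $|K_i'|\le1$. Otherwise $K_i'=\{v,w\}$, and $\langle v,w\rangle$ reads $v\perp w\mid Z\cup C_i$. Now CI2 and CI4 give the assertion for $v$ and for $w$. ∎

### The counter-example

Suppose now that $S$ has a root but no sweep succeeds. If there are two roots, we may interchange $\alpha$ and $\beta$. We can therefore arrange that

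$$\text{if }\phi(\beta)\text{ reduces to }M^*\text{ and }\phi(\alpha)\text{ does not, then }(\beta,\alpha)\text{ is not a root.} \tag{A.2}$$

Let $k$ be the number of steps completed from $(\alpha,\beta)$, and let $t\le k$ be the last index with $K_t=\emptyset$. The knots $K_{t+1},\ldots,K_k$ increase. Each has at least two elements and meets $S_t$. If the sweep is not blocked, then $K_k$ meets both $A$ and $B$, so $t<k$.

Assign a *label* $\Lambda(v)\subseteq S_t$ to every vertex:

$$\Lambda(v)=\begin{cases}\{v\}, & v\in S_t,\\ \emptyset, & v\in C_t,\\ K_i\cap S_t, & v=\gamma_i,\ t<i\le k,\\ K_k\cap S_t, & v\in M_k,\ \text{sweep not blocked},\\ S_t, & v\in M_k,\ \text{sweep blocked}.\end{cases}$$

Every vertex of $S$ has a non-empty label, and

$$\Lambda(y)\subseteq\Lambda(\gamma_i)\quad\text{for }y\in K_i,\ t<i\le k. \tag{A.3}$$

One situation calls for different labels. Say that the sweep is *blocked early* if it is blocked and $E'=M_k\cap E$ is non-empty. In that case $M_k=E'\cup M^*$, all steps were regular, and $\phi(\alpha)$ does not reduce to $M^*$. Also $\alpha\notin\phi(\beta)$, because $E\ne\emptyset$. Hence $S_t$ misses $\phi(\beta)$.

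Call the sweep *exceptional* if it is blocked early and $\phi(\beta)$ does not reduce to $M^*$. By (F1), $\phi(\beta)$ then reduces to a closed set $H\cup M^*$ with no first vertex, where

$$\emptyset\ne H\subseteq\phi(\beta)\setminus\phi(\alpha)\subseteq C.$$

In this case only, introduce a new index $\rho$ and change three groups of labels:

$$\Lambda(v)=\begin{cases}(S_t\setminus\{\beta\})\cup\{\rho\}, & v\in E',\\ \{\beta,\rho\}, & v\in H,\\ S_t\cup\{\rho\}, & v\in M^*.\end{cases}$$

Take independent fair bits $\xi_j$, one for each index, and define

$$X_v=(\xi_j: j\in\Lambda(v))\quad(v\in S),\qquad X_v=(\xi_j-\xi_l: j,l\in\Lambda(v))\quad(v\in C),$$

with differences taken modulo 2. (Parities of independent bits also underlie the ADG construction of Geiger & Pearl, 1990.) Let $P$ be the resulting measure. We shall use the following observation repeatedly.

(R) If $y\in S$ and $\Lambda(y)$ meets $\Lambda(u)$, then $(X_u,X_y)$ determines every bit indexed by $\Lambda(u)$. Here $y=u$ is allowed.

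**Lemma A.3**
*$P$ is pairwise $G$-Markovian.*

*Proof.* Fix a pairwise relation $\langle v,w\rangle$ with $\Lambda(v)\neq\emptyset$, and put $R=N(v)\setminus\{v,w\}$. We show that $X_v$ is either independent of $X_{N(v)\setminus\{v\}}$ or a function of $X_R$. Either conclusion gives $\langle v,w\rangle$. In cases 1–3 the sweep is assumed not to be exceptional.

*Case 1: $v\in S_t\setminus\{\beta\}$.* We claim that $M_t\subseteq\phi(v)$. This is clear if $v=\alpha$ or if $v$ was removed by a regular step.

If $v=\gamma_j$ was removed laterally, then $\{\alpha,v\}\subseteq K_j'$. Let $l$ be the first index with $j\le l\le t$ and $K_l=\emptyset$. Necessarily $K_l'=\{\alpha,v\}$. Since $M_l\ne\phi(\alpha)$, we have $M_l=\phi(v)$, which proves the claim.

Thus no other label in $N(v)$ contains $v$, and $X_v$ is independent of the remaining variates there.

*Case 2: $v=\beta$.* We have $N(\beta)\cap M_t\subseteq E$. If the sweep is not blocked early, (A.1) shows that no label on $E$ contains $\beta$. We conclude as in case 1.

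If the sweep is blocked early, then $\phi(\beta)$ reduces to $M^*$. No lateral step was available, so $|E'|\ge2$, and $R$ contains some $u\in E'$. By (A.2), the set $S\setminus\phi(\beta)$ strictly contains $\{\alpha,\beta\}$, so $R$ also contains some $y\in S$. Since $\Lambda(u)=S_t$, observation (R) recovers $X_\beta$.

*Case 3: $v\in M_t$.* Here $S_t\subseteq N(v)\setminus\{v\}$, so $X_R$ reveals every bit except possibly $\xi_w$. We may assume that $w\in\Lambda(v)$. It suffices to find $u,y\in R$ to which (R) applies, with $w\in\Lambda(u)$.

(i) Let $v=\gamma_i$ be removed by a regular step. As $w$ is not adjacent to $v$, we have $w\in K_{i-1}$, and so $i-1>t$. Take $u=\gamma_{i-1}$ and $y\in K_{i-1}\setminus\{w\}$, and use (A.3).

(ii) Let $v\in M_k$, with the sweep not blocked. Take $u=\gamma_k$ and $y\in K_k\setminus\{w\}$.

(iii) Let $v\in M_k$, with the sweep blocked. By (F2), $R$ contains some $u\in M_k$. Take $y\in\{\alpha,\beta\}\setminus\{w\}$.

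(iv) Let $v=\gamma_j$ be removed laterally. Since $v$ was not a first vertex, the set $U=M_j\setminus\phi(v)$ is non-empty. It lies in $R$, and every label on $U$ contains $w$.

If $U$ meets $S$, take $u=y\in U\cap S$. If the sweep is blocked and $U$ meets $M_k$, take $u\in U\cap M_k$ and $y\in\{\alpha,\beta\}\setminus\{w\}$.

Otherwise $U\subseteq C$, and the sweep removes all of $U$. The steps after $j$ are regular, so (F1) gives $M_l=\phi(v)$ and $\gamma_l\in U$ for some $l$ with $j<l\le k$. The knot was not emptied at step $l$, so $K_l\ne\{v,w\}$. Since $|K_l|\ge2$, we may take $u=\gamma_l$ and $y\in K_l\setminus\{v,w\}$.

*Case 4: the sweep is exceptional.* The arguments of cases 1 and 3(i) are unchanged. No vertex of $N(\beta)\setminus\{\beta\}$ now has $\beta$ in its label, which settles $v=\beta$. Three possibilities remain. In treating them, note that $S_t$ together with any one vertex of $E'\cup H$ reveals all the bits.

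(i) Let $v\in E'$. By (F2), $N(v)\setminus\{v\}$ contains $S_t$, $H$ and some $u\in M_k$. If $w=u$, then $X_R$ reveals all the bits. Otherwise $X_u$ supplies the differences within $\Lambda(v)$. One bit in $\Lambda(v)$ is also known: it is $\xi_\alpha$ if $w\ne\alpha$, and it is $\xi_\rho$, obtained from $\beta$ and $H$, if $w=\alpha$.

(ii) Let $v\in H$. By (F2), $N(v)\setminus\{v\}$ contains $S_t$, $E'$ and some $u\in H\cup M^*$. If $w=u$, then $X_R$ reveals all the bits. Otherwise $X_u$ determines $\xi_\beta-\xi_\rho$, and hence $X_v$.

(iii) Let $v\in M^*$. Then $N(v)\setminus\{v\}$ contains $S_t$, $E'$ and $H$. If $w\notin S_t$, then $X_R$ reveals all the bits. If $w\in S_t$, then $E'$ and $H$ supply all differences, and $\alpha$ or $\beta$ supplies one bit. ∎

**Lemma A.4**
*$P$ does not satisfy $A\perp B\mid C$.*

*Proof.* We first find $a\in A$, $b\in B$ and $\gamma\in Q$ such that $(X_C,X_\gamma)$ determines all differences within $\Lambda(a)\cup\Lambda(b)$.

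If the sweep is not blocked, take $a\in A\cap K_k$, $b\in B\cap K_k$ and $\gamma=\gamma_k$. This vertex belongs to $Q$ because the sweep ended on removing it, and (A.3) applies. If the sweep is blocked, take any $a\in A$, $b\in B$ and $\gamma\in Q\cap M_k$. Then $(X_C,X_\gamma)$ determines all differences; in the exceptional case we use $H\subseteq C$.

By symmetry, assume that $\gamma\in A\cup C$. Choose $j\in\Lambda(b)$. Since $\Lambda(a)\neq\emptyset$, the bit $\xi_j$ is a function of $(X_A,X_C)$. It is also a function of $X_B$. If $A\perp B\mid C$ held, $\xi_j$ would be conditionally independent of itself given $X_C$, and so would be a function of $X_C$. But flipping all the bits changes $\xi_j$ and leaves $X_C$ unchanged. ∎

*Proof of theorem 3.1.* The implications (3) ⇒ (1) ⇒ (2) are immediate.

If a sweep succeeds after $k$ steps, then $C_k=C$, $A\cup B\subseteq S_k$, and one of $A,B$ misses $K_k$. Lemmas A.2 and 2.1, followed by CI2, give (4) ⇒ (3).

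Finally, suppose that (4) fails. If $S$ has no root, then $P_S$ violates (2) by lemma 3.1. If $S$ has a root, then $P$ violates (2) by lemmas A.3 and A.4. ∎
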